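# Filtering an "Individual Sequence With Feedback": A Direct Proof and a Corrected Tail Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Weissman showed that a randomized filter can compete with any finite class of filters, even when the noiseless sequence is chosen by an antagonist who sees the past channel outputs. The setting has finite alphabets, a given horizon, and a known channel with finite output memory and transition matrices of full row rank. We give a short, self-contained proof. It needs no correspondence between filtering and prediction, and it obtains the bound in expectation and the tail bound from one sequence of bounded variables with small conditional means. The bound in expectation is recovered exactly. The tail bound is false as originally printed: no filter satisfies it at large horizons on the binary symmetric channel with crossover probability 1/3. We prove it with a corrected exponent and a smaller prefactor, and show that no better numerical constant in the exponent is valid for all channels.**

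***Index Terms*—Compound sequential decisions, exponential weights, universal filtering, well-informed antagonist.**

## I. INTRODUCTION

The compound decision problem of Robbins [2] asks for estimates of the symbols of an unknown sequence, observed in noise, that are nearly as good as those of the best fixed rule. Samuel [3] and Van Ryzin [4] gave causal solutions, and Weissman *et al.* [6] treated arbitrary finite classes of filters. In these works the noiseless sequence is fixed in advance. Vardeman [5] found that Van Ryzin's filter can fail when the sequence is chosen by a "well-informed antagonist," who reacts to the past noisy symbols. The main theorem of Weissman [1, Theorem 1] states that a randomized filter competes with any finite class under every such antagonist, both in expectation and with high probability.

The proof in [1], the only one we know of, goes through an auxiliary prediction problem. Filters are converted into predictors and back, and the two conversions are checked for consistency. A regret theorem for prediction is imported. A martingale theorem then shows that the loss of each filter concentrates around the loss of its predictor. Finally, these deviations are combined for the competing filter and all the reference filters.

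This note makes two contributions.

1. *A direct proof.* Take the competing filter's excess loss over one reference filter in a single round, and subtract a multiple of the growth in that reference filter's log-weight. The result is bounded and has a small conditional mean. Since a weight never exceeds one, the theorem follows. The only tool is Hoeffding's lemma, whose short proof we include.
2. *A necessary correction.* The printed tail bound [1, (32)] has exponent $n\varepsilon^2/(2C_{\max}^2)$, where $C_{\max}$ is defined in (3) below. We do not prove that inequality, because it is false. We prove it with $C_{\max}$ replaced by a range constant $K\le 2C_{\max}$, which is what the argument of [1] supports. The numerical constant in the resulting exponent is optimal.

The filter we analyze is that of [1], [6], described directly, and the individual ingredients are known. Unbiased loss estimates are used in [6], [7]. Resler and Mansour [8] run exponential weights [9], [10] on such estimates to bound expected regret under binary noise. The normalizer $m_t$ below is the "mix loss," whose standard analysis is presented in [11, Sec. 2.1]. Our last step is the argument of Hoeffding [12] and Azuma [13]. The simplification consists in applying these ideas to one sequence that already contains the true filtering losses.

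Section II gives the setting and the counterexample. Section III states the theorem. Section IV constructs the filter and proves the theorem, independently of the counterexample. Section V concludes.

## II. THE WELL-INFORMED ANTAGONIST

### A. Filtering Relative to a Finite Class

The setting is that of [1, Sec. III]. The alphabets $\mathcal X,\mathcal Z,\hat{\mathcal X}$ are finite, $\Lambda:\mathcal X\times\hat{\mathcal X}\to\mathbb R$ is a loss function, and all functions are measurable. We assume that $\Lambda$ is not constant, since otherwise all filters have the same loss. The variables $U_t,V_t,W_t$, $t\ge1$, are independent and uniform on $[0,1]$. Round $t$ proceeds as follows.

- The antagonist chooses $X_t=X_t(W^{t-1},U^{t-1},V^t)$.
- The channel outputs $Z_t=g(c_t,X_t,W_t)$, where $c_t=Z_{t-l}^{t-1}$. The function $g$ and the initial context $c_1$ are fixed and known.
- A filter $\hat{\boldsymbol X}$ outputs $\hat X_t=\hat X_t(Z^t,U_t)$. All filters use the same $U_t$.

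For a filter $\hat{\boldsymbol X}$ and a finite nonempty reference class $\mathcal G$ of filters, put

$$
L^n_{\hat{\boldsymbol X}}=\frac1n\sum_{t=1}^n\Lambda(X_t,\hat X_t),\qquad
R_n=L^n_{\hat{\boldsymbol X}}-\min_{\hat{\boldsymbol X}'\in\mathcal G}L^n_{\hat{\boldsymbol X}'} .
$$

Let $\Pi_c(x,z)=P(g(c,x,W_1)=z)$. Each matrix $\Pi_c$ is assumed to have full row rank. We may therefore fix functions $h_c:\mathcal Z\to\mathbb R^{\mathcal X}$ such that $\sum_z\Pi_c(x,z)h_c(z)$ is the $x$th unit vector. For a map $s:\mathcal Z\to\hat{\mathcal X}$, define

$$
\rho_c(s)[x]=\sum_z\Pi_c(x,z)\Lambda(x,s(z)),\qquad
\ell_c(z,s)=h_c(z)^T\rho_c(s). \tag{1}
$$

By the choice of $h_c$, for all $c,x,s$,

$$
\sum_z\Pi_c(x,z)\,\ell_c(z,s)=\rho_c(s)[x]=\sum_z\Pi_c(x,z)\,\Lambda(x,s(z)). \tag{2}
$$

With extrema taken over all arguments, including $c$, set

$$
\begin{aligned}
\ell_{\max}&=\max\ell-\min\ell, &\qquad C_{\max}&=\max|\Lambda(x,\hat x)-\ell_c(z,s)|,\\
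K&=(\max\Lambda-\min\Lambda)+\ell_{\max}, &\qquad b_n&=\ell_{\max}\sqrt{\frac{\ln|\mathcal G|}{2n}} .
\end{aligned} \tag{3}
$$

The constants $\ell_{\max}$ and $C_{\max}$ are those of [1, (29), (30)]. Note that

$$K=(\max\Lambda-\min\ell)+(\max\ell-\min\Lambda)\le2C_{\max}.$$

Also $\ell_{\max}>0$, because (2) with constant $s$ writes each value of $\Lambda$ as an average of values of $\ell$.

### B. No Filter Attains the Printed Exponent

The tail bound stated in [1, (32)] is that, for each $n$, some filter satisfies

$$
P(R_n\ge\varepsilon+b_n)\le2(|\mathcal G|+1)\exp\left(-\frac{n\varepsilon^2}{2C_{\max}^2}\right) \tag{4}
$$

for all $\varepsilon>0$ and all antagonists.

Consider the binary symmetric channel with crossover probability $0<\delta<1/2$, under Hamming loss. Let $\mathcal G$ consist of the two filters that always output 0 and always output 1. Write $d(\cdot\|\cdot)$ for binary relative entropy in nats, and let $q_0=\delta^2+(1-\delta)^2$. The following proposition uses the change of measure familiar from the converse to Stein's lemma [15].

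*Proposition 1:* In this setting, let $A,v>0$. Suppose that for infinitely many $n$ there is a filter satisfying

$$
P(R_n\ge\varepsilon+b_n)\le Ae^{-n\varepsilon^2/v} \tag{5}
$$

for all $\varepsilon>0$ and all i.i.d. Bernoulli($p$) inputs, $0\le p\le1$. Then $v\ge1/d(q_0\|\delta)$.

*Proof:* Limits are taken along these values of $n$. Fix $p\in(1-\delta,1)$. Let $Q$ be the law under the Bernoulli($p$) input and $P_0$ the law under the all-zero input. Let $T_n$ be the fraction of ones among the filter's outputs, which is a function of $(Z^n,U^n)$.

Since $p\delta>(1-p)(1-\delta)$, the input 1 is the more likely under $Q$ whichever symbol is observed. Thus $E_Q[2X_t-1\mid Z^t,U_t]\ge\beta$ for some $\beta>0$ depending only on $p$ and $\delta$. Comparison with the all-one filter gives

$$
E_QR_n\ge\frac1n\sum_{t=1}^nE_Q\big[1_{\{\hat X_t=0\}}(2X_t-1)\big]\ge\beta\,E_Q[1-T_n].
$$

As $R_n\le1$ and $b_n\to0$, (5) implies $\limsup E_QR_n\le0$. Hence, for fixed $\varepsilon\in(0,1)$, the event $B_n=\{T_n\ge\varepsilon+b_n\}$ satisfies $Q(B_n)\to1$.

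Under $P_0$ we have $R_n=T_n$, so $P_0(B_n)\le Ae^{-n\varepsilon^2/v}$. The $Z_t$ are i.i.d. Bernoulli($\delta$) under $P_0$ and i.i.d. Bernoulli($q$) under $Q$, where $q=p(1-\delta)+(1-p)\delta$. In both cases they are independent of $U^n$. The data processing inequality gives

$$
n\,d(q\|\delta)\ge d\big(Q(B_n)\,\|\,P_0(B_n)\big)\ge Q(B_n)\left(\frac{n\varepsilon^2}{v}-\ln A\right)-\ln2 .
$$

Dividing by $n$ and letting $n\to\infty$ yields $d(q\|\delta)\ge\varepsilon^2/v$. Now let $\varepsilon\uparrow1$ and $p\downarrow1-\delta$, so that $q\to q_0$. □

To evaluate the constants, put $\gamma=1-2\delta$. The matrix $\Pi$ is square, so $h$ is unique: $h(z)[x]$ equals $(1-\delta)/\gamma$ if $x=z$ and $-\delta/\gamma$ otherwise. The four maps $s$ have $\rho(s)=(0,1)$, $(1,0)$, $(\delta,\delta)$ and $(1-\delta,1-\delta)$. So $\ell$ takes the values $(1-\delta)/\gamma$, $-\delta/\gamma$, $\delta$ and $1-\delta$, and

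$$
C_{\max}=\frac{1-\delta}{\gamma},\qquad K=1+\frac1\gamma=2C_{\max}. \tag{6}
$$

For $\delta=1/3$ we get $C_{\max}=2$, so (4) asserts (5) with $v=8$. But $q_0=5/9$ and

$$
9\,d\left(\tfrac59\,\big\|\,\tfrac13\right)=\ln\frac{50000}{19683}<1,
$$

so Proposition 1 forces $v>9$. Therefore, for all large $n$, no filter satisfies (4).

The error in [1] occurs in its inequality (47). There the martingale differences are bounded by $C_{\max}$ in absolute value, but the Hoeffding–Azuma inequality is applied as though they lay in an interval of length $C_{\max}$. The interval that this argument supplies has length $K$. The same constant $K$ appears in a related denoising bound [14, Lemma 1].

## III. COMPETING UNDER EVERY ANTAGONIST

*Theorem 1:* In the setting of Section II-A, for every finite nonempty class $\mathcal G$ and every $n\ge1$, there is a filter $\hat{\boldsymbol X}$ such that, under every antagonist and for every $\varepsilon>0$,

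1.
$$
EL^n_{\hat{\boldsymbol X}}-\min_{\hat{\boldsymbol X}'\in\mathcal G}EL^n_{\hat{\boldsymbol X}'}\le\ell_{\max}\sqrt{\frac{\ln|\mathcal G|}{2n}}; \tag{7}
$$

2.
$$
P\left(R_n\ge\varepsilon+\ell_{\max}\sqrt{\frac{\ln|\mathcal G|}{2n}}\right)\le|\mathcal G|\exp\left(-\frac{n\varepsilon^2}{2K^2}\right)\le|\mathcal G|\exp\left(-\frac{n\varepsilon^2}{8C_{\max}^2}\right). \tag{8}
$$

*Remarks:*

- Inequality (7) is exactly [1, (31)]. Inequality (8) is [1, (32)] with the exponent corrected and the prefactor $2(|\mathcal G|+1)$ reduced to $|\mathcal G|$.
- Neither the 2 in $2K^2$ nor the 8 in $8C_{\max}^2$ can be replaced by a smaller constant valid for all channels. In Section II-B we have $q_0-\delta=\gamma(1-\delta)$. As $\delta\uparrow1/2$, this gives $d(q_0\|\delta)\sim2(q_0-\delta)^2\sim\gamma^2/2$. By (6), $1/d(q_0\|\delta)\sim2K^2=8C_{\max}^2$, and Proposition 1 applies.
- The reference filters need not have the normal form assumed in [1, (2)].

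We use one standard fact, which is proved in the Appendix.

*Lemma 1 (Hoeffding [12]):* If $Y$ takes values in an interval of length $r$, then $\ln Ee^{\theta Y}\le\theta EY+\theta^2r^2/8$ for all real $\theta$.

## IV. THE COMPETING FILTER

Write $\mathcal G=\{\hat{\boldsymbol X}^1,\dots,\hat{\boldsymbol X}^N\}$. If $N=1$, use that one filter. Otherwise put $\eta=\ell_{\max}^{-1}\sqrt{8\ln N/n}$, so that

$$
\frac{\ln N}{n\eta}=\frac{\eta\,\ell_{\max}^2}{8}=\frac{b_n}{2}. \tag{9}
$$

### A. Construction

Once $Z^{t-1}$ and $u$ are fixed, $z\mapsto\hat X^j_t(Z^{t-1}z,u)$ is a map from $\mathcal Z$ to $\hat{\mathcal X}$. Give filter $j$ the score

$$
a_t^j=\int_0^1\ell_{c_t}\big(Z_t,\ \hat X_t^j(Z^{t-1}\,\cdot\,,u)\big)\,du .
$$

This is a function of $Z^t$ with values in $[\min\ell,\max\ell]$. Starting from $w_1(j)=1/N$, define probability vectors $w_t$ by

$$
w_{t+1}(j)=w_t(j)\,e^{\eta(m_t-a_t^j)},\qquad
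m_t=-\frac1\eta\ln\sum_jw_t(j)\,e^{-\eta a_t^j}. \tag{10}
$$

Thus $w_t$ is a function of $Z^{t-1}$, and $m_t$ lies between $\min_ja_t^j$ and $\max_ja_t^j$.

The filter $\hat{\boldsymbol X}$ mixes the output distributions of the reference filters with these weights. Given $Z^t$, it outputs $\hat x$ with probability

$$
\sum_jw_t(j)\,P\big(\hat X_t^j=\hat x\mid Z^t\big). \tag{11}
$$

These probabilities depend only on $Z^t$ and $\mathcal G$. The filter realizes them by cutting $[0,1]$ into consecutive intervals of these lengths and locating $U_t$.

### B. Proof of Theorem 1

Fix an antagonist, and write $\Lambda_t=\Lambda(X_t,\hat X_t)$ and $\Lambda_t^j=\Lambda(X_t,\hat X_t^j)$. Let $E_t$ denote expectation given $(U^{t-1},V^t,W^{t-1})$. This conditioning fixes all earlier rounds, the weights $w_t$, and the current input $X_t$. It leaves $Z_t\sim\Pi_{c_t}(X_t,\cdot)$ and the uniform $U_t$ independent of each other. Hence (2), integrated over $u$, and (11) give, respectively,

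$$
E_ta_t^j=E_t\Lambda_t^j,\qquad E_t\Lambda_t=\sum_jw_t(j)\,E_t\Lambda_t^j . \tag{12}
$$

Fix $i\in\{1,\dots,N\}$ and define

$$
D_t=\Lambda_t-\Lambda_t^i-\frac1\eta\ln\frac{w_{t+1}(i)}{w_t(i)}=(\Lambda_t-\Lambda_t^i)+(a_t^i-m_t).
$$

The second expression shows that $|D_t|\le K$. In the first, the logarithms telescope. Since $w_{n+1}(i)\le1=Nw_1(i)$, (9) gives

$$
L^n_{\hat{\boldsymbol X}}-L^n_{\hat{\boldsymbol X}^i}\le\frac1n\sum_{t=1}^nD_t+\frac{b_n}2 . \tag{13}
$$

By (12), the terms involving $i$ cancel in the conditional mean of $D_t$, and

$$
E_tD_t=E_t\Big[\sum_jw_t(j)\,a_t^j-m_t\Big]\le\frac{\eta\,\ell_{\max}^2}{8}=\frac{b_n}2 . \tag{14}
$$

The inequality holds pointwise inside the expectation. It is Lemma 1 with $\theta=-\eta$, for the variable that equals $a_t^j$ with probability $w_t(j)$.

Taking expectations in (13) and using (14) proves (7), since $i$ is arbitrary.

For (8), let $\theta=\varepsilon/K^2$. Lemma 1 for the conditional law of $D_t\in[-K,K]$, together with (14), gives $E_te^{\theta(D_t-b_n/2)}\le e^{\theta^2K^2/2}$. Using (13), Markov's inequality, and then this bound for $t=n,\dots,1$, we obtain

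$$
P\big(L^n_{\hat{\boldsymbol X}}-L^n_{\hat{\boldsymbol X}^i}\ge\varepsilon+b_n\big)
\le e^{-n\theta\varepsilon}\,E\prod_{t=1}^ne^{\theta(D_t-b_n/2)}
\le e^{-n\theta\varepsilon+n\theta^2K^2/2}
=e^{-n\varepsilon^2/(2K^2)} .
$$

A union bound over $i$, and $K\le2C_{\max}$, prove (8). □

## V. CONCLUSION

Both parts of the filtering theorem of [1], with the tail exponent corrected, follow from the bound $|D_t|\le K$ and inequalities (13) and (14). The antagonist's feedback requires no separate treatment, because (12) holds conditionally on the current input, however that input was chosen.

The numerical constant in the corrected exponent is optimal over all channels, as very noisy binary symmetric channels show. We have not determined the best exponent for a given channel and loss function.

## APPENDIX

### A. Proof of Lemma 1

Let $\psi(\theta)=\ln Ee^{\theta Y}$, so that $\psi(0)=0$ and $\psi'(0)=EY$. The second derivative $\psi''(\theta)$ is the variance of $Y$ under the law with density $e^{\theta Y-\psi(\theta)}$. Under that law, $Y$ is still within $r/2$ of the midpoint of its interval, so $\psi''\le r^2/4$. Taylor's theorem gives the claim. □
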